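# A spurious mode in extended Pareto estimation of heavy tails, and when a prior removes it

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Pareto distribution (EPD) of Beirlant *et al.* (2009) is used to reduce bias when estimating a tail index $\xi>0$. Its asymptotic theory, including the Bayesian version of Maribe *et al.* (2016), rests on linearized score equations. We ask whether this theory describes the actual maximizers of the likelihood and the posterior density. We work in the usual second-order class, with a bound on the density, at thresholds where the bias of the Hill estimator is at most of the order of its standard deviation. Suppose the second-order exponent $\tau=\rho/\xi$ is replaced by a consistent estimator, subject to extra conditions when $\rho=-1/2$ or $\tau=-1$. Then the global maximum likelihood estimator is consistent if and only if $\tau<-1$. Otherwise it lies near $\xi+\rho$ with positive limiting probability, equal to $1/4$ when $\tau>-1$, $\rho\ge-1/2$ and the bias is negligible. For $\tau>-1$ and the priors of Maribe *et al.*, the posterior mode is consistent if and only if the variance of the normal prior tends to zero. If that variance is fixed, the posterior distribution is consistent if and only if $\rho\le-1/2$. Finally, if $\xi>1/2$ and $\tau$ is fitted jointly over a compact interval with $-1/(2\xi)$ in its interior, the maximum likelihood estimator converges in probability to $\xi-1/2$.

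## 1 Introduction

We consider the estimation of the extreme value index $\xi>0$ from independent observations $X_1,\dots,X_n$ with distribution in the class $\mathcal F(\xi,\tau)$ of Beirlant *et al.* (2009). This means that
$$\bar F(x)=Cx^{-1/\xi}\{1+\xi^{-1}\delta(x)\},$$
where $\delta(\cdot)$ is eventually of constant sign and $|\delta(\cdot)|$ is regularly varying with index $\tau<0$. By their Lemma 2.4, the tail quantile function is
$$U(x)=C^\xi x^\xi\{1+a(x)\},$$
where $a$ is eventually of constant sign and $|a|$ is regularly varying with index $\rho=\xi\tau$.

Let $Y_{j,k}=X_{n-j+1,n}/X_{n-k,n}$, $j=1,\dots,k$, be the relative excesses. Fitting a Pareto distribution to them gives the Hill (1975) estimator $H_{k,n}=k^{-1}\sum_j\log Y_{j,k}$, whose bias is of order $a(n/k)$. For ways of removing this bias see Beirlant *et al.* (1999), Feuerverger and Hall (1999) and Caeiro *et al.* (2005). Beirlant *et al.* (2009) do so by fitting the EPD, with tail function
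$$\bar G_{\gamma,\delta,\tau}(y)=\{y(1+\delta-\delta y^\tau)\}^{-1/\gamma},\qquad y>1,\quad \delta>\max(-1,1/\tau).$$
Here $\gamma>0$ denotes the running value of the tail index. They solve the score equations linearized at $\delta=0$. If $\sqrt k\,a(n/k)\to\lambda\in\mathbb R$, the resulting explicit estimator satisfies
$$\sqrt k(\hat\xi-\xi)\to_d\mathcal N\big(0,\ \xi^2(1-\rho)^2/\rho^2\big).\tag{1}$$

Maribe *et al.* (2016) place a centred normal prior on $\delta$, and let its variance shrink with the threshold in order to lower the mean squared error (MSE). They analyse the posterior mode through the same linearization; see also Beirlant *et al.* (2019, 2022). For other tail models, global results are available: see Zhang and Shaby (2022) for the generalized extreme value likelihood, and Dombry *et al.* (2023) for the generalized Pareto posterior. We know of no such result for the EPD.

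Here we ask whether the peak near $\delta=0$ is the highest one. For $\tau>-1$ there is reason for doubt, because
$$\bar G_{\xi,\,0,\,\tau}(y)=y^{-1/\xi}=\bar G_{\xi+\rho,\,-1,\,\tau}(y).\tag{2}$$
The family thus returns to the same Pareto law at its boundary, with a different value of the tail index parameter. We show that this creates a second peak, which is the higher one with positive limiting probability. The results for the explicit linearized estimators are not affected. For the exact maximizers, however, the shrinking prior is what secures consistency.

Likelihood ratios at boundary points and at self-intersections of a model were studied by Chernoff (1954) and Drton (2009). Boundary scores of infinite variance, which occur below when $\rho\le-1/2$, were studied for mixtures by Battey *et al.* (2024). The divergence argument behind Theorem 4 is that of Hartigan (1985).

In section 2 we treat the maximum likelihood (ML) estimator, the posterior mode and the posterior distribution, with $\tau$ estimated externally. In section 3 all three parameters are fitted jointly. Section 4 discusses implementation and examples. The proofs are in the Appendix.

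## 2 Likelihood and Bayesian estimation of the EPD parameters

We use two conditions.

**(C1)** $F\in\mathcal F(\xi,\tau)$, and on some half-line $F$ has a density with $xF'(x)/\bar F(x)$ bounded. Moreover $k\to\infty$, $k/n\to0$ and $\sqrt k\,a(n/k)\to\lambda\in\mathbb R$.

**(C2)** In the likelihood, $\tau$ is replaced by a consistent estimator $\hat\tau$. If $\rho=-1/2$, then $\hat\tau-\tau=O_p(1/\log^2k)$. If $\tau=-1$, then $\hat\tau=\rho/H_{k,n}$.

The density bound holds for the Fréchet, Burr, generalized Pareto and Student distributions. It excludes ties with the threshold, which make the likelihood unbounded. When the value used for $\tau$ exceeds $-1$, we adjoin $\delta=-1$ to the parameter space. All estimators below are measurable global maximizers. The proofs show that these exist with probability tending to one.

Measured from the fitted Pareto model, the two peaks of the log-likelihood have limiting heights $W^2/2$ and $M$. Here
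$$W\sim\mathcal N(\nu,1),\qquad \nu=\lambda\sqrt I,\qquad I=\frac{\rho^4}{\xi^2(1-\rho)^2(1-2\rho)},$$
and for $\tau\ge-1$ the variable $M$ is defined as follows.

- If $\rho\ge-1/2$, put $\omega=\sqrt{1-4\rho^2}$. Let $(W,W^*)$ be bivariate normal with correlation $-\omega$ and $W^*\sim\mathcal N(-\omega\nu,1)$. Then $M=\max(W^*,0)^2/2$.
- If $\rho<-1/2$, let $N$ be a unit Poisson process independent of $W$, and let $g(w)=|\tau|w/\{1+(1+\tau)w\}$. Then $M=\sup_{m\ge0}\mathcal L(m)$, where, with $w=(m/u)^{|\rho|}$,
$$\mathcal L(m)=\lim_{u_0\to\infty}\Big[\int_0^{u_0}\log\{1+g(w)\}\,dN(u)-\int_0^{u_0}g(w)N(u)\frac{du}u\Big].\tag{3}$$

**Theorem 1.** *Assume (C1) and (C2). The EPD-ML estimator $\hat\xi^{ML}_{k,n}$ converges in distribution to a variable equal to $\xi+\rho$ with probability $p$ and to $\xi$ with probability $1-p$.*

1. *If $\tau<-1$, then $p=0$ and $\hat\xi^{ML}_{k,n}$ satisfies (1).*
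2. *If $\tau>-1$, then $p=\Pr(M>W^2/2)\in(0,1)$.*
3. *If $\tau=-1$, then $p=\Phi\{-\lambda/(1-\rho)\}\Pr(M>W^2/2)\in(0,1)$.*

*In the last two cases, if $\rho\ge-1/2$, then*
$$\Pr(M>W^2/2)=\Phi\Big(-\nu\sqrt{\tfrac{1+\omega}2}\Big)\,\Phi\Big(\nu\sqrt{\tfrac{1-\omega}2}\Big),\tag{4}$$
*which equals $1/4$ when $\lambda=0$.*

Hence for $\tau\ge-1$ the MSE of $\hat\xi^{ML}_{k,n}$ does not tend to zero. Its lower limit is at least $p\rho^2$.

Next we take the priors of Maribe *et al.* (2016),
$$\pi(\gamma,\delta)\propto\gamma^{-1}e^{-\gamma}\exp\{-\delta^2/(2\sigma_{k,n}^2)\},$$
restricted to the parameter space, with $\sigma_{k,n}$ non-random. Let $\hat\xi^{\mathcal B}_{k,n}$ be the first coordinate of the joint posterior mode.

**Theorem 2.** *Assume (C1) and (C2). Then $\hat\xi^{\mathcal B}_{k,n}$ is consistent*

1. *for every sequence $\sigma_{k,n}$, when $\tau<-1$;*
2. *if and only if $\sigma_{k,n}\to0$, when $\tau>-1$;*
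3. *if and only if $\sigma_{k,n}^{-2}-\log k\to\infty$, when $\tau=-1$.*

*If it is consistent and $k\sigma^2_{k,n}I/(1+k\sigma^2_{k,n}I)\to\kappa\in[0,1]$, then*
$$\sqrt k(\hat\xi^{\mathcal B}_{k,n}-\xi)\to_d\mathcal N\Big(\frac{\lambda\rho(1-\kappa)}{1-\rho},\ \xi^2\Big\{1+\kappa^2\frac{1-2\rho}{\rho^2}\Big\}\Big).\tag{5}$$

When $k\sigma_{k,n}^2$ has a finite positive limit, (5) is the law that Maribe *et al.* (2016) obtained for their first-order approximation. It therefore holds for the exact posterior mode too.

The posterior distribution depends on the width of the second peak as well as its height. This gives a further transition at $\rho=-1/2$.

**Theorem 3.** *Assume (C1), (C2) and $\sigma_{k,n}\to\sigma\in[0,\infty)$.*

1. *If $\sigma=0$, or $\tau\le-1$, or $\rho\le-1/2$, the posterior probability that $\gamma$ lies in a given neighbourhood of $\xi$ tends to one in probability.*
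2. *Otherwise, for $0<\varepsilon<|\rho|/2$, the posterior probabilities of the $\varepsilon$-neighbourhoods of $\xi$ and $\xi+\rho$ converge jointly in distribution to $1/(1+\Theta)$ and $\Theta/(1+\Theta)$, where*
$$\Theta=(1+\tau)\,\frac{1+\rho}{1-\rho}\sqrt{\frac{1+2\rho}{1-2\rho}}\;\Phi(W^*)\exp\Big\{\frac{W^{*2}-W^2}2-\rho-\frac1{2\sigma^2}\Big\}.$$

Thus, with a fixed prior variance, $\tau\ge-1$ and $\rho\le-1/2$, the posterior distribution is consistent although its joint mode is not.

## 3 Joint estimation of the three EPD parameters

One may also maximize the likelihood over $\tau$, as Feuerverger and Hall (1999) do in a related model. The boundary in (2) can then be reached whatever the true value of $\tau$ is.

**Theorem 4.** *Assume (C1) and $\xi>1/2$. Maximize the EPD likelihood over all three parameters, with the third restricted to a compact interval in $(-\infty,0)$ that has $-1/(2\xi)$ in its interior. Then*
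$$(\hat\xi,\hat\delta,\hat\tau)\to_p\Big(\xi-\frac12,\ -1,\ -\frac1{2\xi}\Big).$$

The interval may contain the true $\tau$, and the limit depends neither on $\tau$ nor on $\lambda$. The exponent $-1/(2\xi)$ is the one at which the score at $\delta=-1$ ceases to have finite variance. Arbitrarily many nearly independent peaks accumulate there. The proof gives no rate, and we expect the convergence to be very slow.

## 4 Implementation and examples

Lemmas 2 and 3 in the Appendix give a simple remedy: impose $\delta\ge\delta_0$ for a fixed $\delta_0\in(-1,0)$. Under (C1) and (C2) the restricted ML estimator satisfies (1). In the setting of Theorem 4 the restricted estimator of $\xi$ is $\sqrt k$-consistent.

The prior variance $(k/n)^{-2\hat\rho}$ used in practice by Maribe *et al.* (2016) is another remedy. The sufficiency proof for Theorem 2 applies unchanged to a random $\sigma_{k,n}$ that meets the conditions in probability. Under (C1), with $\hat\rho$ consistent, this choice gives $\sigma_{k,n}^{-2}\ge\sqrt k$ with probability tending to one.

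The two peaks of the log-likelihood are separated by a valley whose depth is of order $k$. A local optimizer or a Markov chain started near one of them can therefore be expected to miss the other.

Theorem 1 applies, for instance, in the following cases.

- *The Burr distribution* $\bar F(x)=(1+\sqrt x)^{-4}$ has $\xi=1/2$ and $\rho=-1/4$. If $\lambda=0$, the ML estimate is near $1/4$ with limiting probability $1/4$.
- *The Fréchet distribution* with $\xi=3/2$ has $\rho=-1$. The spurious value is $1/2$, so a tail with infinite mean is reported as having finite mean.
- *The Burr distribution* $\bar F(x)=(1+x)^{-4/3}$, simulated by Maribe *et al.* (2016), has $\tau=-1$. With $\hat\tau=\rho/H_{k,n}$ the spurious value is $0$.

## 5 Conclusion

Under (C1) and (C2), the linearized theory describes the global EPD-ML estimator exactly when $|\rho|>\xi$. Otherwise a second peak at $\xi+\rho$ competes with the first, however large the sample. A sufficiently concentrated prior removes it, so a device introduced to lower the MSE also restores consistency. We have not treated thresholds with $\sqrt k|a(n/k)|\to\infty$, or joint maximization over all $\tau<0$.

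## 6 Appendix

*Notation.* Write $-t$ for the value of the third parameter used in the likelihood, and put
$$r=\xi t,\qquad c=1-t,\qquad H=H_{k,n},\qquad \Gamma_k=\sqrt k(H-\xi).$$
We may assume that $t$ lies in a compact interval $\mathcal T\subset(0,\infty)$. The letter $b$ denotes positive constants that may change from line to line. Condition (C1) is assumed throughout.

Up to order, the excesses can be represented as $U(Ve^{E_j})/U(V)$, where the $E_j$ are independent standard exponential variables and $kV/n\to_p1$. Let $Z_j$ be their logarithms divided by $\xi$. The uniform convergence theorem (Bingham *et al.*, 1987, Theorem 1.5.2) gives $\sup_{x\ge1}|a(Vx)/a(V)-x^\rho|\to_p0$. Hence, uniformly in $j$,
$$Z_j=E_j+\frac{\lambda}{\xi\sqrt k}(e^{\rho E_j}-1)+o_p(k^{-1/2}).\tag{6}$$
Integrating the density bound in (C1) also gives $Z_j\ge bE_j$ for all $j$, with probability tending to one.

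Let $P$ be the empirical law of the $Z_j$, with mean $\bar Z=H/\xi$ and tail function $\bar P$. Let $Q$ be the law with density $\bar P/\bar Z$, and put $\Delta=\bar P-\bar Q$. For $f\in C^1[0,\infty)$ we have $(P-Q)f=\int_0^\infty f'\Delta\,dz$.

Define
$$h_\delta(z)=\frac{1+t\delta+(1+\delta)(e^{rz}-1)}{1+(1+\delta)(e^{rz}-1)},\qquad S=S(\delta)=H\,Qh_\delta .$$
Under the EPD, the hazard rate of $\log Y$ at $\xi z$ is $h_\delta(z)/\gamma$. The log-likelihood is therefore
$$-k\log\gamma-kS/\gamma+kP\log h_\delta-kH,$$
which is maximal at $\gamma=S$. The profile log-likelihood, minus its value at $\delta=0$, is
$$L=k(P-Q)f-kJ(f),\qquad J(f)=\log Qe^f-Qf,\tag{7}$$
where $f=\log h_\delta$ up to an arbitrary additive constant. Since $e^x-1-x\ge\min(x^2,1)/3$,
$$J(f)\ge\frac16Q\min\{(f-Qf)^2,1\}\ge\frac1{24}\iint\min\{(f(z)-f(z'))^2,1\}\,dQ(z)\,dQ(z').\tag{8}$$

Finally put
$$T(s)=\sqrt k\,(P-Q)e^{sz},\qquad K(s,s')=\frac{ss'}{(1-s)(1-s')(1-s-s')}.$$

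**Lemma 1.** *(a) For each $\varepsilon>0$ there are a constant $A$ and events $\Omega_k$, eventually of probability at least $1-\varepsilon$, such that*
$$E\big[1_{\Omega_k}\{|\bar P(z)-e^{-z}|+|\Delta(z)|\}\big]\le Ak^{-1/2}e^{-z/2},\qquad z\ge0,$$
*and such that on $\Omega_k$ the density of $Q$ is at least $e^{-z}/3$ for $z\le\log(k/A)$.*

*(b) The variables $\Gamma_k$ and $T(s)$, $s<1/2$, have jointly normal finite-dimensional limits. The limit of $T$ has mean $-\lambda\tau K(s,\rho)$ and covariance $K$. It is independent of the limit $\Gamma\sim\mathcal N(\lambda\rho/(1-\rho),\xi^2)$ of $\Gamma_k$. On compact subsets of $(-\infty,1/2)$, $T$ and $T'$ are uniformly $O_p(1)$.*

*(c) If $r=1/2+O_p(1/\log^2k)$, then $T(r)/\sqrt{\log k}$ is asymptotically standard normal and independent of the variables in (b).*

*Proof.* (a) Let $\bar P_0$ be the empirical tail function of the $E_j$. Restrict to the event that $\max_j|Z_j-E_j|$ and $|\bar Z-1|$ are at most $d$, a large multiple of $k^{-1/2}$. There $\bar P_0(z+d)\le\bar P(z)\le\bar P_0(z-d)$. The moment bound follows from $\operatorname{Var}\bar P_0(z)\le e^{-z}/k$ and $\bar Q(z)=\bar Z^{-1}\int_z^\infty\bar P$. The density bound follows from Doob's inequality for the martingale $e^z\bar P_0(z)$, whose variance is at most $e^z/k$.

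(b) For $s\ne0$ we have $Qe^{sz}=P(e^{sz}-1)/(s\bar Z)$. Hence, for $s\le1/2$, $T(s)=\sqrt kP\psi_s+o_p(1)$ with
$$\psi_s(z)=e^{sz}-\frac{e^{sz}-1}s+\frac{z-1}{1-s}.$$
Direct integration gives $E\psi_s(E_1)=0$ and $E[\psi_s'(E_1)(e^{\rho E_1}-1)]=-\rho K(s,\rho)$. By (6),
$$T(s)=k^{-1/2}\sum_j\psi_s(E_j)-\lambda\tau K(s,\rho)+o_p(1).\tag{9}$$
For $s<1/2$ the $\psi_s(E_1)$ have covariance $K$ and are uncorrelated with $E_1$. This gives the limits. The uniform bounds follow from (a) and $T(s)=\sqrt k\int se^{sz}\Delta\,dz$.

(c) With probability tending to one, $\Delta$ vanishes beyond $2\log k$. So (a) gives $T(r)-T(1/2)=O_p(|r-1/2|\log^2k)=O_p(1)$. In (9) we have $\psi_{1/2}(z)=2z-e^{z/2}$. Discard the terms with $E_j>\log k+\frac12\log\log k$; with probability tending to one there are none. The truncated terms are uniformly $o(\sqrt{k\log k})$, with mean $o(k^{-1/2})$ and variance asymptotic to $\log k$. Their covariances with the summands in (b) are bounded. The Lindeberg theorem concludes the proof. ∎

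*Localization.* When $t<1$ and $-1\le\delta<0$, write $\delta=-1/(1+cv)$ with $v\ge0$. For small $\eta>0$ consider the disjoint regions
$$\mathcal R_0=\{|\delta|\le\eta\},\qquad\mathcal R_1=\{0\le v\le\eta\},$$
the second being empty when $t\ge1$.

**Lemma 2.** *For each small $\eta$ there is $b>0$ such that, with probability tending to one, $L\le-bk$ outside $\mathcal R_0\cup\mathcal R_1$ for all $t\in\mathcal T$.*

*Proof.* With $x=e^{rz}-1$,
$$h_\delta\propto\frac{1+\alpha x}{1+\beta x},\qquad\alpha=\frac{1+\delta}{1+t\delta},\qquad\beta=1+\delta.$$
It follows that $|f'(z)|\le r+1/z$. If we normalize $f(1)=0$, the functions $f$ are equicontinuous on compact subsets of $(0,\infty)$ and bounded by a multiple of $1+z+|\log z|$. Because $bE_j\le Z_j\le E_j+1$, this envelope is uniformly integrable under $P$, in probability. Thus $Pf-Ef(E_1)\to_p0$ uniformly in $(\delta,t)$. Lemma 1(a) gives the same for $Q$. So $(P-Q)f=o_p(1)$ uniformly.

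By (7), (8) and the bound on $f'$, it now suffices to bound $|f(2)-f(1)|$ away from zero outside the two regions. Suppose it tends to zero along a sequence on which $t$ converges and $\alpha,\beta$ converge in $[0,\infty]$. For $0<x_1<x_2$, the ratio $(1+\alpha x_2)/(1+\alpha x_1)$ is strictly increasing in $\alpha\in[0,\infty]$. So $\alpha$ and $\beta$ have the same limit.

This limit is finite, since $\beta\to\infty$ implies $t\alpha\to1$. If it is positive, then $1+t\delta=\beta/\alpha\to1$, so $\delta\to0$. If it is zero, then $\delta\to-1$, and eventually $t<1$, because $\alpha\ge1$ when $t\ge1$ and $\delta<0$. Then $\alpha=v/(1+v)$, so $v\to0$. In either case the sequence enters one of the regions, a contradiction. ∎

*The peak near $\delta=0$.*

**Lemma 3.** *Uniformly on $\mathcal R_0$ and in $t\in\mathcal T$,*
$$L=\sqrt k\,t\delta\,T(-r)-\tfrac12kt^2\delta^2\{K(-r,-r)+O(\delta)+o_p(1)\},$$
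$$S=H+\delta\Big\{\frac r{1+r}+O(\delta)+o_p(1)\Big\}.$$

*Proof.* Both $h_\delta-1$ and $\log h_\delta$ equal $t\delta e^{-rz}+O(\delta^2)$ uniformly in $z$, and the derivatives of the remainders are $O(\delta^2)$ as well. Insert this in (7) and in the definition of $S$. Then use $\int|\Delta|=o_p(1)$, $J(f)=\frac12\operatorname{Var}_Qf+O(|\delta|^3)$ and Lemma 1(a). ∎

For small $\eta$ it follows that $\sup_{\mathcal R_0}L=O_p(1)$, uniformly in $t$. Under (C2), put $W_k=T(-r)/\sqrt{K(\rho,\rho)}$. Since $I=\tau^2K(\rho,\rho)$, we have $W_k\to_dW$, and
$$L=\sqrt{kI}\,\delta W_k-\tfrac12kI\delta^2+o_p(1)\quad\text{uniformly for bounded }\sqrt k\delta.\tag{10}$$
Outside this range Lemma 3 bounds $L$ by a concave quadratic in $\sqrt k\delta$ with tight coefficients.

*The peak near $\delta=-1$.* On $\mathcal R_1$ put
$$w=ve^{rz},\qquad g(w)=\frac{tw}{1+cw},\qquad\varphi=\log(1+g).$$
Then $h_\delta=c\{1+g(w)\}$, so that
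$$L=kP\varphi(w)-k\log\{1+Qg(w)\},\qquad cH\le S\le cH+H\,Q\min(1,cw).\tag{11}$$
In particular $S=cH+o_p(1)$ whenever $cv\to_p0$. The formula for $L$ also makes sense at $t=1$. Let $M_k$ be its supremum over $0\le v\le\eta$, with $t$ replaced by $\min(t,1)$. The same convention applies in the next lemma.

**Lemma 4.** *Let $\eta$ be small.*

*(a) For each $\varepsilon>0$, $\sup_{\mathcal R_1}L=O_p(1)$ uniformly over $t\in\mathcal T$ with $t<1$ and $|r-1/2|\ge\varepsilon$.*

*(b) Under (C2), with $\tau\ge-1$, we have $(\Gamma_k,W_k,M_k)\to_d(\Gamma,W,M)$, where $\Gamma$ is independent of $(W,M)$. The variable $M-W^2/2$ is finite and has no atoms, and its support is unbounded above and below.*

*(c) Jointly with (b), $\sqrt k\int_0^\eta e^L\,dv$ converges to $0$ if $\rho\le-1/2$. If $\rho>-1/2$, it converges to $\sqrt{2\pi/I^*}\,\Phi(W^*)e^{W^{*2}/2}$, where $I^*=\tau^2K(-\rho,-\rho)$.*

*Proof.* Let $z_v$ be the value of $z$ at which $w=1$. For small $\eta$ we have $z_v\ge3$. The derivative $\varphi'(w)=t/\{(1+w)(1+cw)\}$ satisfies $w\varphi'(w)\le\min(w,1)$, and $\varphi'\ge t/4$ on $[0,1]$. Apply (8) with $z'\in[0,1]$ and $z\in[2,z_v]$. Then (7) gives, with probability tending to one and for all $(v,t)$,
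$$L\le kr\int_0^\infty\min(w,1)|\Delta|\,dz-bk\int_2^{z_v}w^2\,dQ.\tag{12}$$
Put $q=\sqrt k\,v$. The range $z\in[2,3]$ shows that the subtracted term is always at least $bq^2$.

We also need an expansion. Uniformly in $w\ge0$, we have $g=tw-tcw^2+O(w^3)$ and $\varphi=g-t^2w^2/2+O(w^3)$. Hence
$$\begin{aligned}L={}&tqT(r)-tcq^2(P-Q)e^{2rz}-\tfrac12t^2q^2Pe^{2rz}\\&+k\{Qg-\log(1+Qg)\}+O\{k(P+Q)w^3\}.\end{aligned}\tag{13}$$

*Case 1: $r\le1/2-\varepsilon$.* By (12) and Lemma 1(a),
$$L\le O_p(1)\,q-bq^2\tag{14}$$
uniformly in $(v,t)$. This proves (a) in this range.

Suppose that $r\to_pr_0<1/2$ and that $q$ is bounded. Then $Pe^{2rz}$ and $Qe^{2rz}$ tend to $1/(1-2r_0)$, and $Qg=tv\{1/(1-r_0)+o_p(1)\}$. Also $w=o_p(1)$ uniformly on the supports of $P$ and $Q$, since $\max_jZ_j=\log k+O_p(1)$. So (13) becomes
$$L=tqT(r)-\tfrac12t^2q^2K_k\{1+o_p(1)\},\tag{15}$$
with $K_k=K(r_0,r_0)$.

Take $r_0=-\rho$. By Lemma 1(b), $(W_k,T(r)/\sqrt{K_k})\to_d(W,W^*)$, because
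$$K(\rho,-\rho)\big/\sqrt{K(\rho,\rho)K(-\rho,-\rho)}=-\omega.$$
Maximizing (15) over $q\ge0$ gives (b), and integrating its exponential gives (c). In both steps (14) controls large $q$. The claims about $M-W^2/2$ hold because $\omega<1$.

*Case 2: $r=1/2+O_p(1/\log^2k)$.* The first term of (12) is now $O_p(q\log k)$. Hence $L\le-bq^2$ for $q\ge k^{1/4}$. Next let $A'\le q\le k^{1/4}$, with $A'$ large. Then $z_v=\log(k/q^2)+o_p(1)$, so by Lemma 1(a) the subtracted term is at least $bq^2\log k$. Thus, with probability arbitrarily close to one if $A'$ is large, $L\le-bq^2$ for all $q\ge A'$.

For $q\le A'$ we use the classical facts that $\sum_je^{E_j}/(k\log k)\to_p1$ and $\sum_je^{3E_j/2}=O_p(k^{3/2})$. They show that $Pe^{2rz}$ and $Qe^{2rz}$ are both $\{1+o_p(1)\}\log k$, and that the second line of (13) is $O_p(q^2)$. So (15) holds with $K_k=\log k$, and Lemma 1(c) gives (b) with $\omega=0$. The integral in (c) is at most $O_p(K_k^{-1/2})+\int_{A'}^\infty e^{-bq^2}dq$, and $A'$ is arbitrarily large.

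*Case 3: $r\ge1/2+\varepsilon$.* Fix $\theta$ with $1/2<\theta<\min(1/2+\varepsilon,1)$. Put
$$u=ke^{-z},\qquad m=ke^{-z_v},\qquad N_k(u)=k\bar P(z),\qquad D_k(u)=k\Delta(z).$$
Then $w=(m/u)^r$ and $v=(m/k)^r$. On $\Omega_k$, both $|D_k(u)|$ and $|N_k(u)-u|$ have expectation at most $A\sqrt u$. The first term of (12) is therefore at most
$$r\int_0^1|D_k|\frac{du}u+rm^\theta\int_1^ku^{-\theta}|D_k|\frac{du}u=O_p(1)(1+m^\theta).$$
For $m\ge A$, the range $z\in[z_v-1,z_v]$ contributes at least $bm$ to the subtracted term. So on $\Omega_k$, uniformly in $(v,t)$,
$$L\le O_p(1)(1+m^\theta)-bm\,1\{m\ge A\}.\tag{16}$$
This completes (a). It also gives $\int_0^\eta e^Ldv=O_p(k^{-\theta})$, which is (c).

For (b), let $r\to_p-\rho$ and let $m$ be bounded. By (11),
$$L=\int_0^k\Big\{rw\varphi'(w)D_k(u)-(g-\varphi)(w)\frac{N_k(u)}{\bar Z}\Big\}\frac{du}u+k\{Qg-\log(1+Qg)\}.\tag{17}$$
The points $ke^{-Z_j}$ counted by $N_k$ converge to a unit Poisson process $N$. In particular the smallest is bounded away from zero in probability. It follows that $kQg=O_p(k^{1-\theta})$, so the last term is $O_p(k^{1-2\theta})=o_p(1)$.

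Since $0\le g-\varphi\le w^2/2$, the range $u>u_0$ contributes $O_p(u_0^{1/2-\theta})$ to the integral, uniformly in $k$ and in bounded $m$. Moreover $D_k(u)=N_k(u)-\bar Z^{-1}\int_0^uN_k(x)\,dx/x$. So the range $u\le u_0$ is a continuous function of $(m,t,\bar Z)$ and of the points below $u_0$. Hence $L$ converges weakly, uniformly on bounded sets of $m$, to
$$\int_0^\infty\{rw\varphi'(w)D(u)-(g-\varphi)(w)N(u)\}\frac{du}u,\qquad D(u)=N(u)-\int_0^uN(x)\frac{dx}x,\tag{18}$$
evaluated at $t=-\tau$ and $r=-\rho$.

Almost surely $D(u)=O(u^\theta)$, so integration by parts identifies (18) with $\mathcal L(m)$ in (3). As $m\to\infty$, the first part of (18) is $O(m^\theta)$ and the second is at most $-bm$. Thus $M$ is finite, and (16) gives $M_k\to_dM$.

To obtain independence, condition on the $E_j$ that exceed $\log(k/u_0)$. They contribute $O_p(\log k)$ to $\sum_j(E_j-1)$ and to $\sum_j\psi_\rho(E_j)$. The other $E_j$ are independent truncated exponential variables, for which these summands have means $O(k^{-1}\log k)$. The central limit theorem therefore holds conditionally with the same limit. So $N$ is independent of $(\Gamma,W)$. In particular $M-W^2/2$ has no atoms and is unbounded below.

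It remains to show that $M$ is unbounded. Split (3) at $u=xm$, with $x$ fixed, and call the part over $(xm,\infty)$ the outer part. As $m\to\infty$, the outer part divided by $m$ tends almost surely to
$$-\int_x^\infty(g-\varphi)(y^{-r})\,dy=O(x^{1-2r}).$$
On the other hand $x\varphi(x^{-r})\sim tx^{1-r}$. Fix $x$ large. Then for all large $m$, with probability at least $1/2$, the outer part plus $N(xm)\varphi(x^{-r})$ exceeds $bm$.

This event depends only on $N$ restricted to $[xm,\infty)$. Given that restriction, the earlier points are independent and uniform on $(0,xm)$. With positive probability they are all so close to $xm$ that the inner part exceeds $N(xm)\varphi(x^{-r})-1$. Hence $\Pr(M>bm-1)>0$ for all large $m$. ∎

*Derivation of Theorem 1.* Since $L=0$ at $\delta=0$, Lemma 2 confines the maximization to the compact set $\mathcal R_0\cup\mathcal R_1$, for arbitrarily small $\eta$. By Lemma 3 and (10), the maximum over $\mathcal R_0$ is $W_k^2/2+o_p(1)$. At the maximizer, $\sqrt k\delta=W_k/\sqrt I+o_p(1)$ and
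$$\sqrt k(S-\xi)=\Gamma_k-\frac\rho{1-\rho}\frac{W_k}{\sqrt I}+o_p(1),\tag{19}$$
which has the limit law (1). If $\tau<-1$, then $\mathcal R_1$ is empty with probability tending to one, and part 1 follows.

Otherwise Lemma 4(b) shows that, up to an event of vanishing probability, the global maximizer lies in $\mathcal R_1$ exactly when $t<1$ and $M_k>W_k^2/2$. On that event $v=o_p(1)$, so $S=\xi+\rho+o_p(1)$ by (11). This proves part 2. If $\tau=-1$, then $t=\xi/H$, so $t<1$ means $\Gamma_k>0$. Part 3 follows from the independence of $\Gamma$ and $(W,M)$.

For $\rho\ge-1/2$, the event $M>W^2/2$ says that $W^*-W$ and $W^*+W$ are both positive. These are independent normal variables, with means $-(1+\omega)\nu$ and $(1-\omega)\nu$ and variances $2(1+\omega)$ and $2(1-\omega)$. This gives (4). ∎

*Derivation of Theorem 2.* Write $\sigma_k=\sigma_{k,n}$. Maximizing the log-posterior over $\gamma=Sx$ leaves, up to a constant,
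$$L+B_k(S)-\frac{\delta^2}{2\sigma_k^2},\qquad B_k(S)=-\log S+\max_{x>0}\{-k(\log x+x^{-1}-1)-\log x-Sx\}.\tag{20}$$
We always have $B_k(S)\le-\log S+O(1/k)$. For bounded $S$, the maximizer is $x=1+O(1/k)$, and $B_k(S)=-\log S-S+O(1/k)$.

The function $h_\delta$ increases with $\delta$. Evaluating it at the lower endpoint shows that $S\ge b|c|$. By (C2), $\log|c|=O_p(\log k)$. So Lemma 2 again confines the maximizer to $\mathcal R_0\cup\mathcal R_1$.

Put $\kappa_k=k\sigma_k^2I/(1+k\sigma_k^2I)$. By Lemma 3 and (10), the maximum of (20) over $\mathcal R_0$ is
$$\kappa_kW_k^2/2-\log\xi-\xi+o_p(1),\tag{21}$$
and it is attained at $\sqrt k\delta=\kappa_kW_k/\sqrt I+o_p(1)$. Thus (19) holds with $W_k$ replaced by $\kappa_kW_k$. This gives consistency and (5) whenever $\mathcal R_0$ contains the mode with probability tending to one. That is the case for $\tau<-1$.

Let $\tau>-1$. On $\mathcal R_1$ we have $B_k(S)=O_p(1)$ and $\delta^2\ge1/4$. If $\sigma_k\to0$, the maximum of (20) over $\mathcal R_1$ therefore tends to $-\infty$. If instead $\sigma_k\to\sigma\in(0,\infty]$ along a subsequence, then $\kappa_k\to1$ and this maximum is
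$$M_k-\log(\xi+\rho)-(\xi+\rho)-1/(2\sigma^2)+o_p(1).$$
By Lemma 4(b) it exceeds (21) with positive limiting probability. The mode is then near $\xi+\rho$.

Let $\tau=-1$, and work on the event $\Gamma_k>0$, outside which $\mathcal R_1$ is empty. Here $cH=\Gamma_k/\sqrt k$. On $\mathcal R_1$ we have $\delta^2\ge1-O_p(k^{-1/2})$, and (11) gives $cH\le S=o_p(1)$. Put $d_k=\sigma_k^{-2}-\log k$. On $\mathcal R_1$, (20) is at most
$$M_k-\log\Gamma_k-\tfrac12\min(d_k,\log k)+o_p(1),$$
which tends to $-\infty$ if $d_k\to\infty$.

Conversely, at $v=0$ the value of (20) is $-\log\Gamma_k-d_k/2+o_p(1)$. Suppose $d_k$ is bounded above along a subsequence. The limit $\Gamma$ is independent of $W$ and has positive density at zero. So this value exceeds (21) with probability bounded away from zero, and the mode is then near $0$. ∎

*Derivation of Theorem 3.* Integrating out $\gamma$ shows that the posterior density of $\delta$ is proportional to
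$$e^L\,\Lambda_k(S)\,e^{-\delta^2/(2\sigma_k^2)},\qquad\Lambda_k(S)=E\exp(-kS/G_k)\le1,\tag{22}$$
where $G_k$ is a Gamma$(k,1)$ variable. Uniformly for bounded $S$, $\Lambda_k(S)\to e^{-S}$ and the posterior of $\gamma$ given $\delta$ concentrates at $S$. As $\eta$ is arbitrary, it suffices to compare the integrals of (22) over $\mathcal R_0$, over $\mathcal R_1$ and over the rest.

By (10), the integral over $\mathcal R_0$, divided by $\min(k^{-1/2},\sigma_k)$, is bounded away from zero in probability. By Lemma 2, the integral outside both regions is $O(\sigma_ke^{-bk})$, which is negligible.

On $\mathcal R_1$ we have $d\delta=c(1+cv)^{-2}dv$. The integral there is at most $c\,e^{-1/(8\sigma_k^2)}\int_0^\eta e^Ldv$. By Lemma 4(c) this is negligible if $\sigma=0$, if $\rho\le-1/2$, or if $\tau=-1$, where $c\to_p0$. For $\tau<-1$ the region is empty with probability tending to one. This proves part 1.

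In the remaining case, Lemmas 3 and 4 show that $\sqrt k$ times the integrals over $\mathcal R_0$ and $\mathcal R_1$ converge jointly to
$$\sqrt{2\pi/I}\;e^{W^2/2-\xi}\qquad\text{and}\qquad(1+\tau)\sqrt{2\pi/I^*}\;\Phi(W^*)\,e^{W^{*2}/2-\xi-\rho-1/(2\sigma^2)}.$$
The ratio of the second to the first is $\Theta$. ∎

*Derivation of Theorem 4.* Fix small $\varepsilon$ and $\eta$. By Lemmas 2, 3 and 4(a), the supremum of $L$ outside the set
$$\{0\le v\le\eta,\ |r-1/2|\le\varepsilon\}\tag{23}$$
is $O_p(1)$. Since $\xi>1/2$, this set is compact and lies in $\{t<1\}$. We show that the overall supremum tends to infinity in probability.

Choose $r_1,\dots,r_\ell$ slightly below $1/2$, so that each $r_i/\xi$ lies in $\mathcal T\cap(0,1)$. By (15) and Lemma 1(b), the maxima of $L$ over $\mathcal R_1$ at these values converge jointly to $\max(W_i^*,0)^2/2$. The $W_i^*$ are jointly normal with unit variances, and
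$$EW_i^*=\frac{-\lambda\tau K(r_i,\rho)}{\sqrt{K(r_i,r_i)}},\qquad\operatorname{Corr}(W_i^*,W_j^*)=\frac{\sqrt{(1-2r_i)(1-2r_j)}}{1-r_i-r_j}.$$
Take $1-2r_i=\zeta^i$ and let $\zeta\downarrow0$. The means and the off-diagonal correlations tend to zero. Therefore, for every $x>0$ and every $\ell$,
$$\limsup_{n\to\infty}\Pr(\sup L\le x^2/2)\le\Phi(x)^\ell .$$
So $\sup L\to_p\infty$, and the maximizer lies in (23) with probability tending to one.

As $\varepsilon$ and $\eta$ are arbitrary, the maximizer satisfies $v\to_p0$ and $t\to_p1/(2\xi)$. Hence $\hat\delta\to_p-1$, and by (11),
$$\hat\xi=(1-t)H+o_p(1)\to_p\xi-\tfrac12.\qquad∎$$

## References

Battey, H., McCullagh, P. and Xiang, D. (2024). Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.

Beirlant, J., Dierckx, G., Goegebeur, Y. and Matthys, G. (1999). Tail index estimation and an exponential regression model. *Extremes* 2, 177–200.

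Beirlant, J., Joossens, E. and Segers, J. (2009). Second-order refined peaks-over-threshold modelling for heavy-tailed distributions. *J. Statist. Plann. Inference* 139, 2800–2815.

Beirlant, J., Maribe, G. and Verster, A. (2019). Using shrinkage estimators to reduce bias and MSE in estimation of heavy tails. *REVSTAT* 17, 91–108.

Beirlant, J., Maribe, G., Naveau, P. and Verster, A. (2022). Bias reduced peaks over threshold tail estimation. *REVSTAT* 20, 277–304.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation*. Cambridge University Press.

Caeiro, F., Gomes, M.I. and Pestana, D. (2005). Direct reduction of bias of the classical Hill estimator. *REVSTAT* 3, 113–136.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25, 573–578.

Dombry, C., Padoan, S.A. and Rizzelli, S. (2023). Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional Peaks-Over-Threshold method. arXiv:2310.06720.

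Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* 37, 979–1012.

Feuerverger, A. and Hall, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. *Ann. Statist.* 27, 760–781.

Hartigan, J.A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 807–810.

Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* 3, 1163–1174.

Maribe, G., Verster, A. and Beirlant, J. (2016). Reducing bias and MSE in estimation of heavy tails: a Bayesian approach. arXiv:1606.05687.

Zhang, L. and Shaby, B.A. (2022). Uniqueness and global optimality of the maximum likelihood estimator for the generalized extreme value distribution. *Biometrika* 109, 853–864.
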